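\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Phibar}{\overline\Phi}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tp}{^{\mathsf T}}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}
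\title{Sharp stability constants and divisibility gaps\\
for Gaussian maxima in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a compact set of unit vectors in $\R^k$ that carries an isotropic
measure. Paatur proved that its Gaussian width exceeds that of an orthonormal
basis by at least $c_k$ times its Hausdorff distance from the nearest such
basis, where $c_k>0$ comes from a compactness argument. We show that, as
$k\to\infty$, the best constant is asymptotic to
$\cos(\pi/8)/(k\sqrt{\log k})$ and the best local constant to
$\sqrt{2/\pi}/k$. More precisely, with $b=\sqrt{2\log k}$, the least excess at
distance at least $x$ is $(1+o(1))(2\Phi(bx)-1)/(kb)$, uniformly for
$0<x\le2\sin(\pi/8)$. At every fixed larger distance it is at least
$(2-o(1))/(kb)$. For correlation matrices of size $N=mk+r$ with $k$ equal
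nonzero eigenvalues, where $1\le r\le\min\{m,k-1\}$, the least excess of the
expected maximum obeys the same asymptotic formula with $x=\sqrt{rk/N}$.
\end{abstract}

\section{Introduction and main results}

Throughout, $k\ge2$ and $g\sim N(0,I_k)$. For a nonempty compact
$S\subset S^{k-1}$ write
\[
 h_S(x)=\max_{u\in S}\ip xu,\qquad w(S)=\E h_S(g),\qquad
 a_k=\E\max_{1\le j\le k}g_j.
\]
As in \cite{Paatur}, $S$ is \emph{admissible} when
$\int uu\tp\,d\mu(u)=I_k$ for some positive measure $\mu$ whose support is
contained in $S$, and $\cA_k$ denotes the class of admissible sets. Put
\[
 \Delta(S)=w(S)-a_k,\qquad \delta(S)=\min_B d_H(S,B),
\]
where $d_H$ is the Euclidean Hausdorff distance and $B$ ranges over orthonormal
bases, regarded as sets of $k$ points.

The main theorem of Paatur \cite[Theorem 1.1]{Paatur} is the linear estimate
\begin{equation}\label{eq:old}
 c_k\delta(S)\le\Delta(S)\le\E\norm g\,\delta(S)\qquad(S\in\cA_k)
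\end{equation}
for some $c_k>0$. Its proof gives no value for $c_k$. That paper asks for a
bound with useful dependence on $k$, and for the best constant near a basis.
We find both constants up to a factor $1+o(1)$ as $k\to\infty$. They are read
off from the modulus
\[
 \omega_k(x)=\inf\{\Delta(S):S\in\cA_k,\ \delta(S)\ge x\},
 \qquad \inf\emptyset=\infty.
\]
With $\Phi$ the standard normal distribution function, set
\[
 b=\sqrt{2\log k},\qquad \psi(x)=2\Phi(x)-1,\qquad \delta_*=2\sin(\pi/8).
\]

\begin{theorem}[Sharp stability]\label{thm:main}
As $k\to\infty$, uniformly over $S\in\cA_k$,
\begin{equation}\label{eq:main}
 \Delta(S)\ge(1-o(1))\frac{\psi(b\,\delta(S))}{kb}.
\end{equation}
Uniformly over $0<x\le\delta_*$,
\begin{equation}\label{eq:modulus}
 \omega_k(x)=(1+o(1))\frac{\psi(bx)}{kb}.
\end{equation}
For every fixed $x>\delta_*$, however,
$\liminf_{k\to\infty}kb\,\omega_k(x)\ge2$.
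\end{theorem}

\begin{corollary}[Optimal constants]\label{cor:constants}
Let the infima below run over $S\in\cA_k$. As $k\to\infty$,
\begin{equation}\label{eq:constants}
 \inf_{\delta(S)>0}\frac{\Delta(S)}{\delta(S)}
   \sim\frac{\cos(\pi/8)}{k\sqrt{\log k}},\qquad
 \lim_{x\downarrow0}\ \inf_{0<\delta(S)\le x}\frac{\Delta(S)}{\delta(S)}
   \sim\frac{\sqrt{2/\pi}}k.
\end{equation}
Moreover, there is an absolute $c>0$ such that
$\Delta(S)\ge ck^{-1}\min\{\delta(S),(\log k)^{-1/2}\}$ for all $k\ge2$ and all
$S\in\cA_k$.
\end{corollary}

The jump at $\delta_*$ comes from counting. One additional direction costs
about $1/(kb)$, and in high dimension it can move a set no farther than
$\delta_*+o(1)$ from the bases. The next theorem makes the count precise.

\begin{theorem}[Number of directions]\label{thm:count}
Fix $L>0$. For large $k$, every $S\in\cA_k$ with $kb\,\Delta(S)\le L$ is within
Hausdorff distance $3b^{-3/4}$ of an admissible set with at most
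$k+kb\,\Delta(S)+o(1)$ points. The term $o(1)$ depends only on $k$ and $L$.
\end{theorem}

We turn to the matrix problem. For $N\ge k$, let $L_{N,k}$ be the minimum of
$\E\max_iX_i$ over centered Gaussian vectors in $\R^N$ whose covariance has unit
diagonal, rank $k$, and equal nonzero eigenvalues. By
\cite[Theorem 1.2]{Paatur}, $L_{N,k}=a_k$ when $k\mid N$, while
\[
 \frac{c_k}{\sqrt{kN}}\le L_{N,k}-a_k\le\frac{2k}{\sqrt N}
 \qquad(k\nmid N,\ N\ge2k^2).
\]
For large rank we replace these bounds by an asymptotic formula.

\begin{theorem}[Sharp divisibility gap]\label{thm:gap}
As $k\to\infty$, uniformly over $N=mk+r$ with $1\le r\le\min\{m,k-1\}$,
\begin{equation}\label{eq:gap}
 L_{N,k}-a_k=(1+o(1))\frac{\psi\bigl(b\sqrt{rk/N}\bigr)}{kb}.
\end{equation}
This range contains every $N\ge k(k-1)$ not divisible by $k$. If also
$N/(rk\log k)\to\infty$, then $L_{N,k}-a_k\sim\sqrt{2r/(\pi kN)}$.
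\end{theorem}

The lower bounds rest on three steps. First, $\Delta(S)$ controls a weighted
sum of squared inner products in $S$. Second, this control lets us sample $k$
points of $S$ whose width is at least $a_k-o(\Delta(S))$. Third, we estimate the
width gained when the other points are put back. The first step is sharp only
up to a constant, but it enters only the error terms.

\subsection{Relation to earlier work}

The closest work is \cite{Paatur}. Besides the problems themselves, we take from
it the variance decomposition around cluster means and the idea that integer
multiplicities force a cluster to have positive radius. It also finds the
leading term of $L_{N,2}-a_2$ for odd $N$, which our large-$k$ results do not
cover.

B\"or\"oczky, Fodor, and Hug proved stability of mean-width inequalities for
centered \cite{BFH20} and even \cite{BFH24} isotropic measures, where the
extremal sets are simplices and cross-polytopes. In the centered case in
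$\R^n$, they bound the Hausdorff distance of the support from a regular simplex
by $n^{28n}$ times the fourth root of the relative excess. Like them, we apply
Barthe's transport proof \cite{Barthe} to truncated Gaussians and keep the
deficit in the Ball--Barthe determinant inequality. Their estimate of that
deficit, from \cite{BH}, involves maximal minors. Ours involves pairs and has an
absolute constant. The Brascamp--Lieb stability results in
\cite{BennettChrist,Ammari} concern nearly extremal functions for a fixed datum.
Here the datum is the unknown.

Several other ingredients are classical. The quantity $2\Phi(x)$ is the extremal
coefficient of the H\"usler--Reiss law \cite{HR}. We use Plackett's
differentiation formula \cite{Plackett}, determinantal sampling \cite{Lyons},
and Maurey's averaging argument \cite{Pisier}. The comparison of a cluster with
two points is a Gaussian form of Linhart's circumradius inequality, as extended
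by Bezdek and Schneider \cite{BS} and by Akopyan and Karasev
\cite[Lemma 6.6]{AK}. We include a short proof based on their Voronoi argument.

\section{Gaussian comparison and exceedance of a cluster}

From now on $k$ is sufficiently large. Asymptotic notation refers to
$k\to\infty$ and is uniform in everything except parameters declared fixed. The
positive constants $c,C$ may depend on those parameters only. We write
$\varphi=\Phi'$, $\Phibar=1-\Phi$, $g_u=\ip gu$, and $Z$ for a standard normal
variable. For any nonempty compact $T\subset S^{k-1}$, put
\[
 F_T(t)=\Prob(h_T(g)\le t),\qquad \cE(T)=kb\,(w(T)-a_k).
\]
Then $w(T')-w(T)=\int_\R(F_T-F_{T'})\,dt$. We reserve the letter
$\varepsilon=b^{-3/4}$. On $[0,\infty)$ the function $\psi$ is increasing,
concave, subadditive, and comparable to $\min\{x,1\}$.

An \emph{isotropic family} is a finite list of unit vectors $u_i$ and weights
$d_i>0$ with $\sum_id_iu_iu_i\tp=I_k$. Repetitions are allowed. Every admissible
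set contains one, by Carath\'eodory's theorem. Such a family satisfies
\begin{equation}\label{eq:bessel}
 \sum_id_i=k,\qquad
 \Bigl\lVert\sum_id_is_iu_i\Bigr\rVert^2\le\sum_id_is_i^2\quad(s_i\in\R).
\end{equation}
The geometric Brascamp--Lieb inequality \cite{Ball,Barthe}, applied to
$f_i\varphi$ with $f_i\ge0$ bounded and measurable, reads
\begin{equation}\label{eq:BL}
 \E\prod_if_i(g_{u_i})^{d_i}\le\prod_i(\E f_i(Z))^{d_i}.
\end{equation}
It remains true if only $\sum_id_iu_iu_i\tp\preceq I_k$: complete the family and
give the new vectors the function $1$. In particular $F_S\le\Phi^k$ for
$S\in\cA_k$.

For fixed $\lambda>1$, let $J_\lambda=\{t:1/\lambda\le k\Phibar(t)\le\lambda\}$.
On this interval $t\sim b$ and $\varphi(t)\sim b\Phibar(t)$. Its length is of
order $1/b$, and the substitution $y=k\Phibar(t)$ gives
\begin{equation}\label{eq:window}
 kb\int_{J_\lambda}\Phi^k\,\Phibar\,dt\longrightarrow
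 e^{-1/\lambda}-e^{-\lambda}.
\end{equation}
Also, for fixed $\theta\in(0,1)$,
\begin{equation}\label{eq:lowtail}
 \Phi(\theta b)^k\le\exp(-k\Phibar(\theta b))\le\exp(-k^c).
\end{equation}

For unit vectors $u,v$ at angle $2\varrho\in[0,\pi]$, define
$P_\varrho(t)=\Prob(g_u\le t<g_v)$.

\begin{lemma}[Two directions]\label{lem:pair}
Fix $\lambda>1$. Uniformly in $0<\varrho\le\pi/2$,
\begin{gather}
 P_\varrho(t)\sim\Phibar(t)\psi(b\varrho)\qquad(t\in J_\lambda),\label{eq:pair}\\
 kb\int_\R\Phi^{k-1}P_\varrho\,dt\le(1+o(1))\psi(b\varrho).\label{eq:pair-int}
\end{gather}
\end{lemma}

\begin{proof}
The derivative of a bivariate normal distribution function with respect to the
correlation is the density \cite{Plackett}. Writing the correlation as
$\cos2\theta$ and integrating, we get
\[
 P_\varrho(t)=\varphi(t)\sqrt{2/\pi}\int_0^\varrho
 e^{-t^2\tan^2\theta/2}\,d\theta.
\]
This is at most $\varrho\varphi(t)$ for all $t$, and at most
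$\varphi(t)\psi(t\varrho)/t$ for $t>0$. For the lower bound in \eqref{eq:pair},
integrate only up to $\varrho'=\min\{\varrho,b^{-1/2}\}$. There
$\tan\theta\sim\theta$, and $\psi(b\varrho')\sim\psi(b\varrho)$.

Since $k\Phi^{k-1}\varphi$ is a probability density and $\psi(t\varrho)/t$
decreases on $t>0$, the left side of \eqref{eq:pair-int} is at most
$b\varrho\,\Phi(\theta b)^k+\psi(b\varrho)/\theta$ for each fixed
$\theta\in(0,1)$. Apply \eqref{eq:lowtail} and let $\theta\uparrow1$.
\end{proof}

For a compact set $A$ in an open hemisphere, let $\varrho(A)$ be the angular
radius of the smallest spherical cap containing $A$.

\begin{lemma}[Cluster radius]\label{lem:radius}
Let $A$ be such a set and $\varrho=\varrho(A)$. Then
$\cos\varrho=\dist(0,\conv A)$, and
\begin{equation}\label{eq:linhart}
 \Prob(g_x\le t<h_A(g))\ge P_\varrho(t)\qquad(x\in A,\ t\in\R).
\end{equation}
For every integer $\ell\ge2$, some $A'\subset A$ with at most $\ell$ points has
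$\sin\varrho(A')\ge\sqrt{1-1/\ell}\,\sin\varrho$.
\end{lemma}

\begin{proof}
Let $y$ be the point of $\conv A$ nearest to $0$, and $e=y/\norm y$. Then
$\ip ue\ge\norm y$ on $A$, whereas $\min_{u\in A}\ip u{e'}\le\ip y{e'}\le\norm y$
for every unit $e'$. Hence $\cos\varrho=\norm y$. We may assume $\varrho>0$.
Write $y=\sum_i\lambda_iu_i$ as a convex combination of distinct points of $A$
with $\lambda_i>0$. Necessarily $u_i=\cos\varrho\,e+\sin\varrho\,v_i$, with
distinct unit vectors $v_i\perp e$ and $\sum_i\lambda_iv_i=0$.

Condition on the component of $g$ orthogonal to $v_i$. The event that $g_{v_i}$
is the largest of the $g_{v_j}$ then has the form $\{g_{v_i}\ge s\}$. Here
$s\ge0$, because the largest value is never negative. A standard normal
conditioned on $[s,\infty)$ stochastically dominates $|Z|$. Averaging, and
summing over $i$, shows that $\max_ig_{v_i}$ dominates $|Z|$. This maximum is
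independent of $g_e$. Thus, for $Z$ independent of $g$,
\[
 \Prob(h_A(g)>t)\ge\Prob(\cos\varrho\,g_e+\sin\varrho\,|Z|>t)
 =\Phibar(t)+P_\varrho(t),
\]
which is \eqref{eq:linhart}. Finally, the average of $\ell$ independent samples
from $\sum_i\lambda_i\delta_{u_i}$ has expected squared norm
$\cos^2\varrho+\ell^{-1}\sin^2\varrho$. Take for $A'$ a sample whose average has
at most this squared norm.
\end{proof}

\section{Control of pair correlations}

For an isotropic family, write $\rho_{ij}=\ip{u_i}{u_j}$ and define
\[
 Q=\sum_{i,j}d_id_j\rho_{ij}^2\min\{1,b^2\norm{u_i-u_j}^2\}.
\]
Since $\sum_jd_j\rho_{ij}^2=1$, we have $Q\le k$. The definition also gives
\begin{equation}\label{eq:close}
 \sum_{\norm{u_i-u_j}\le\eta}d_id_j\norm{u_i-u_j}^2\le2\eta^2Q
 \qquad(1/b\le\eta\le1/2),
\end{equation}
because $\rho_{ij}^2\ge1/2$ in this sum. We bound $Q$ through the following
remainder in the Ball--Barthe inequality.

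\begin{lemma}[Determinant deficit]\label{lem:det}
For an isotropic family and numbers $s_i\ge1$, the matrix
$A=\sum_id_is_iu_iu_i\tp$ satisfies
\[
 \log\det A-\sum_id_i\log s_i\ge
 \frac18\sum_{i,j}d_id_j\rho_{ij}^2(s_i^{-1}-s_j^{-1})^2.
\]
\end{lemma}

\begin{proof}
Let $y_l$ be orthonormal eigenvectors of $A$, with eigenvalues $\lambda_l\ge1$,
and put $\pi_{il}=d_i\ip{u_i}{y_l}^2$. Then $\sum_l\pi_{il}=d_i$,
$\sum_i\pi_{il}=1$, and $\sum_i\pi_{il}s_i=\lambda_l$. So the left side equals
\[
 \sum_{i,l}\pi_{il}\Bigl(\frac{s_i}{\lambda_l}-1-\log\frac{s_i}{\lambda_l}\Bigr).
\]
By Taylor's formula, the bracket is at least
$\frac12(s_i-\lambda_l)^2/\max\{s_i,\lambda_l\}^2
\ge\frac12(s_i^{-1}-\lambda_l^{-1})^2$. The sum is therefore at least
$\frac12\sum_id_i\norm{z_i}^2$, where $z_i=s_i^{-1}u_i-A^{-1}u_i$. On the other
hand,
\[
 (s_i^{-1}-s_j^{-1})\rho_{ij}=\ip{z_i}{u_j}-\ip{u_i}{z_j}.
\]
By isotropy, the squares of these numbers, summed with weights $d_id_j$, give at
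most $4\sum_id_i\norm{z_i}^2$.
\end{proof}

\begin{proposition}[Pair correlations]\label{prop:energy}
There is an absolute $C_0$ such that, for large $k$, every isotropic family in a
set $S\in\cA_k$ satisfies $Q\le C_0\cE(S)$.
\end{proposition}

\begin{proof}
Let $t\in J_2$, $K=\{x:\ip x{u_i}<t\text{ for all }i\}$, and $F=\Prob(g\in K)$.
It suffices to prove
\begin{equation}\label{eq:energy-goal}
 \Phi(t)^k-F\ge cQ/k,
\end{equation}
since we can then integrate over $J_2$ and use $F_S(t)\le F$. As
$\Phi(t)^k\ge1/10$ and $Q\le k$, we may assume $F\ge1/20$. Put $V=[t-1/b,t)$ and
$p=\Prob(Z\in V)\ge c/k$.

Define $\sigma:(-\infty,t)\to\R$ by $\Phi(\sigma(y))=\Phi(y)/\Phi(t)$, so that
$\sigma(y)>y$. With $\zeta=1/\sigma'$ and $R=\Phi/\varphi$, differentiation gives
\[
 \zeta=\Phi(t)\frac{\varphi(\sigma)}{\varphi(y)}=\frac{R(y)}{R(\sigma)},\qquad
 \zeta'=y\zeta-\sigma=\frac{yR(y)-\sigma R(\sigma)}{R(\sigma)}.
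\]
Both $R(y)$ and $yR(y)$ are strictly increasing, with derivatives
$\E(y-Z)_+/\varphi(y)$ and $\E(y-Z)_+^2/\varphi(y)$. Hence $0<\zeta<1$ and
$\zeta$ decreases. For $t-2/b\le y<t$ we have
\[
 (\sigma-y)\varphi(y)\ge\Phi(\sigma)-\Phi(y)\ge\Phibar(t)/2,
 \qquad \varphi(y)\le Cb\Phibar(t).
\]
Thus $\sigma-y\ge c/b$, so $\zeta\le e^{-y(\sigma-y)}\le1-c$ and
$-\zeta'\ge y(1-\zeta)\ge cb$ on this interval. Together with monotonicity, this
yields
\begin{equation}\label{eq:zeta}
 |\zeta(y)-\zeta(y')|\ge c\min\{1,b|y-y'|\}\qquad(y\in V,\ y'<t).
\end{equation}

Consider Barthe's map $\Theta(x)=\sum_id_i\sigma(\ip x{u_i})u_i$. Its derivative
is positive definite, so it is injective on the convex set $K$. Let $D(x)$ be
the deficit in Lemma~\ref{lem:det} for $s_i=\sigma'(\ip x{u_i})$, and let
$\gamma$ be the density of $g$. By \eqref{eq:bessel} and
$\varphi(\sigma)\sigma'=\varphi/\Phi(t)$,
\[
 1\ge\int_K\gamma(\Theta(x))\det\Theta'(x)\,dx
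  \ge\Phi(t)^{-k}\int_Ke^{D(x)}\gamma(x)\,dx.
\]
Using $e^D\ge1+D$ and Lemma~\ref{lem:det}, we obtain
\begin{equation}\label{eq:transport}
 \Phi(t)^k-F\ge\frac18\sum_{i,j}d_id_j\rho_{ij}^2\,
 \E\bigl[(\zeta(g_{u_i})-\zeta(g_{u_j}))^2;\,g\in K\bigr].
\end{equation}

Call an index $i$ \emph{hidden} if $\Prob(g\in K,\ g_{u_i}\in V)<pF/4$, and let
$d$ be the total weight of the hidden indices. In \eqref{eq:BL}, take
$f_i=\ind_{(-\infty,t)}e^{-\ind_V}$ for hidden $i$ and $f_i=\ind_{(-\infty,t)}$
otherwise. Jensen's inequality, conditionally on $g\in K$, bounds the left side
below by $Fe^{-dp/4}$. The right side is at most $\Phi(t)^ke^{-dp/2}$. Therefore
\[
 dp/4\le\log(\Phi(t)^k/F)\le20(\Phi(t)^k-F).
\]
The terms of $Q$ with $i$ hidden add up to at most $d\le Ck(\Phi(t)^k-F)$.

If $i$ is not hidden, then $\Prob(g\in K\mid g_{u_i}\in V)\ge1/80$. Given
$g_{u_i}=y\in V$, the difference $g_{u_i}-g_{u_j}$ is normal with mean
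$(1-\rho_{ij})y$ and variance $1-\rho_{ij}^2$. When $\rho_{ij}\ge0$, the variance
is at least $\norm{u_i-u_j}^2/2$. When $\rho_{ij}<0$, the mean exceeds $b/2$. In
both cases $|g_{u_i}-g_{u_j}|\ge10^{-3}\norm{u_i-u_j}$ outside an event of
conditional probability at most $1/160$. By \eqref{eq:zeta}, the expectation in
\eqref{eq:transport} is then at least $cp\min\{1,b^2\norm{u_i-u_j}^2\}$. So the
remaining terms of $Q$ also add up to at most $Ck(\Phi(t)^k-F)$, and
\eqref{eq:energy-goal} follows.
\end{proof}

\section{Nearly orthogonal sets and insertion of points}

\subsection{A first-order expansion}

For a finite set $T$ of unit vectors, define the sums over ordered pairs
\[
 \Sigma(T)=\sum_{x\ne y}\ip xy,\qquad H(T)=\sum_{x\ne y}\ip xy^2.
\]
The Gram matrix of $T$, and hence $\sum_{x\in T}xx\tp$, has operator norm at
most $1+\sqrt{H(T)}$. We also put
\[
 \alpha_n=\frac12\int_\R\varphi^2\Phi^{n-2}\,dt=\frac{a_n}{2n(n-1)},
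\]
where the equality is an integration by parts.

\begin{lemma}\label{lem:taylor}
Fix $\Lambda$. Suppose that $T$ has $n\in[k/2,k]$ points, that $H(T)\le\Lambda$,
and that $|\ip xy|\le10^{-3}$ for distinct $x,y\in T$. Then, for large $k$,
\[
 \int_\R\Bigl|F_T-\Phi^n-\tfrac12\Sigma(T)\varphi^2\Phi^{n-2}\Bigr|\,dt
 \le k^{-3/2}H(T).
\]
\end{lemma}

\begin{proof}
Let $G=(\rho_{ij})$ be the Gram matrix. For $0\le s<1$, put $G_s=(1-s)I_n+sG$,
let $X\sim N(0,G_s)$ have density $p_s$, and set $f_t(s)=\int_Op_s$ with
$O=(-\infty,t]^n$. Plackett's identity
$\partial_sp_s=\frac12\sum_{i\ne j}\rho_{ij}\partial_i\partial_jp_s$ gives
$f_t'(0)=\frac12\Sigma(T)\varphi(t)^2\Phi(t)^{n-2}$ and
\begin{equation}\label{eq:second}
 f_t''(s)=\frac14\sum_{i\ne j}\sum_{i'\ne j'}\rho_{ij}\rho_{i'j'}
 \int_O\partial_i\partial_j\partial_{i'}\partial_{j'}p_s.
\end{equation}
For one term, let $A$ and $A'$ be the union and the intersection of $\{i,j\}$ and
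$\{i',j'\}$, and let $q=|A|\in\{2,3,4\}$. Integrate once in each variable of $A$.
The integral over $O$ becomes the density of $X_A$ at $t\ind$, multiplied by
\begin{equation}\label{eq:face}
 \E\Bigl[\frac{\partial_{A'}p_s}{p_s}(X)\,\ind_O(X)\Bigm|X_A=t\ind\Bigr],
 \qquad \partial_{A'}=\prod_{l\in A'}\partial_l.
\end{equation}
The covariance $G_{s,A}$ of $X_A$ has spectrum in $[0.997,1.003]$, so that
density is at most $Ce^{-qt^2/2.006}$.

Put $Y=G_s^{-1}X$. The quotient in \eqref{eq:face} is $1$, $-Y_l$, or
$Y_lY_{l'}-(G_s^{-1})_{ll'}$, with $l,l'\in A$. Since $\E YX\tp=I_n$, the
conditional mean of $Y_A$ is $tG_{s,A}^{-1}\ind$. Its conditional covariance has
norm at most $\norm{G_s^{-1}}\le(1-s)^{-1}$. The Cauchy--Schwarz inequality
therefore gives
\begin{equation}\label{eq:term}
 \Bigl|\int_O\partial_i\partial_j\partial_{i'}\partial_{j'}p_s\Bigr|
 \le C\,\frac{1+t^2}{1-s}\,e^{-qt^2/2.006}\,
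 \Prob(X\in O\mid X_A=t\ind)^{1/2}.
\end{equation}
The integral of the right side over $t\ge0.98b$ is at most $Ck^{-q+1/4}/(1-s)$,
because $4(1-0.98^2/1.003)<0.17$.

Suppose now that $t\le0.98b$. Given $X_A=t\ind$, each other coordinate has mean
of absolute value at most $0.005|t|$ and variance at least $0.999$. After
standardization, its threshold is at most $0.99b$. Conditioning decreases the
covariance, so the conditional correlation matrix has norm at most
$\Lambda'=2(1+\sqrt\Lambda)$. By \eqref{eq:BL} with all weights $1/\Lambda'$, the
probability in \eqref{eq:term} is at most $\Phi(0.99b)^{(n-4)/\Lambda'}$. This is
smaller than any power of $k$ by \eqref{eq:lowtail}. Hence the bound
$Ck^{-q+1/4}/(1-s)$ holds for the integral over all $t$.

For each $q$, the coefficients $|\rho_{ij}\rho_{i'j'}|$ with $|A|=q$ sum to at
most $4n^{q-2}H(T)$, again by Cauchy--Schwarz. Thus
$\int_\R|f_t''(s)|\,dt\le Ck^{-7/4}H(T)/(1-s)$. Finally, $f_t(s)\to F_T(t)$ as
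$s\uparrow1$, so Taylor's formula gives
$|F_T(t)-f_t(0)-f_t'(0)|\le\int_0^1(1-s)|f_t''(s)|\,ds$. Integrate in $t$.
\end{proof}

\subsection{The gain from additional directions}

In this subsection $L,\Lambda\ge1$ are fixed, and we assume that
\begin{equation}\label{eq:standing}
 S\in\cA_k,\qquad \cE(S)\le L,\qquad
 \emptyset\ne U\subset S\text{ is finite},\qquad
 \sum_{y\in U}yy\tp\preceq\Lambda I_k.
\end{equation}

\begin{lemma}[Conditioning]\label{lem:condition}
Fix $\lambda>1$. Let $x$ be a unit vector, and let $\Pi$ be the orthogonal
projection onto a subspace that contains $x$ and has dimension at most
$\Lambda$. Let $\varepsilon\le\eta\le\min\{1,\dist(x,U)\}$. For $t\in J_\lambda$
and all $z$ in this subspace with $\norm{z-tx}\le b\eta^2/8$,
\[
 \Prob(h_U(g)\le t\mid\Pi g=z)\ge(1-o(1))\Phi(t)^k.
\]
\end{lemma}

\begin{proof}
The conditioned vector has the law of $g'=g-\Pi g+z$. We have $\norm z\le1.2b$
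and $\sum_{y\in U}\norm{\Pi y}^2\le\Lambda^2$. Split $U$ into three parts.

At most $16\Lambda^2$ points have $\norm{\Pi y}>1/4$. For such a point put
$d=\norm{x-y}\ge\eta$. Then $\ip{g'}y$ has standard deviation at most $d$ and
mean at most $t-td^2/2+b\eta^2/8\le t-bd^2/4$. It exceeds $t$ with probability
at most $\Phibar(b\varepsilon/4)=o(1)$.

At most $\Lambda^2b^6$ points have $b^{-3}<\norm{\Pi y}\le1/4$. Their means are
at most $0.3b$, so the probability that one of them exceeds $t$ is at most
$\Lambda^2b^6\Phibar(b/2)=o(1)$.

All other points satisfy $\ip{g'}y\le h_S(g)+3b^{-2}$ on the event
$\norm{\Pi g}\le b$, which has probability $1-o(1)$. Integrating $\Phi^k-F_S$
over $[t-4b^{-2},t-3b^{-2}]$ shows that
\[
 F_S(t-3b^{-2})\ge\Phi(t-4b^{-2})^k-b^2\Delta(S)=\Phi(t)^k-o(1).
\]
The result follows because $\Phi(t)^k\ge c$ on $J_\lambda$.
\end{proof}

\begin{lemma}[Insertion]\label{lem:insert}
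Assume \eqref{eq:standing}, and let $x$ be a unit vector.
\begin{enumerate}
\item If $\dist(x,U)\ge\varepsilon$, then $\cE(U\cup\{x\})\ge\cE(U)+1-o(1)$.
\item Fix $\eta\in(0,1]$ and suppose $\dist(x,U)\ge\eta$. If $A\ni x$ consists of
at most $\Lambda$ unit vectors, all within $\varepsilon$ of $x$, then
\[
 kb\int_\R\Prob\bigl(h_U(g)\le t,\ g_x\le t<h_A(g)\bigr)\,dt
 \ge(1-o(1))\psi(b\varrho(A)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\lambda>1$ and let $t\in J_\lambda$. Since $b\varepsilon\to\infty$, the
event $t<g_x\le t+b\varepsilon^2/8$ has probability $(1-o(1))\Phibar(t)$.
Lemma~\ref{lem:condition}, for the line through $x$, gives
$\Prob(h_U(g)\le t<g_x)\ge(1-o(1))\Phi(t)^k\Phibar(t)$. Integrate, use
\eqref{eq:window}, and let $\lambda\to\infty$ to obtain the first assertion.

For the second, we may assume $\varrho=\varrho(A)>0$. Note that
$\varrho\le2\varepsilon$. Let $\Pi$ project onto the span of $A$, and write
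$\Pi g=g_xx+\xi$ with $\xi\perp x$. Points of $A$ make an angle at most
$2\varrho$ with $x$, and $\tan2\varrho\le3\varrho$. Hence the event
$\Omega=\{g_x\le t<h_A(g)\}$, which is determined by $\Pi g$, implies
\[
 t-3\varrho\norm\xi\le g_x\le t.
\]
If moreover $\norm\xi\le b\eta^2/16$, then $\norm{\Pi g-tx}\le b\eta^2/8$ and
Lemma~\ref{lem:condition} applies. The rest of $\Omega$ has probability at most
\[
 \varphi(t)\,\E\bigl[3\varrho\norm\xi e^{3t\varrho\norm\xi};\,
 \norm\xi>b\eta^2/16\bigr]\le\varrho\varphi(t)e^{-cb^2},
\]
because $\xi$ has bounded dimension and $t\varrho=o(b)$. By \eqref{eq:pair} this
is $o(P_\varrho(t))$, whereas $\Prob(\Omega)\ge P_\varrho(t)$ by
\eqref{eq:linhart}. The integrand in the second assertion is thus at least
$(1-o(1))\Phi(t)^k\Phibar(t)\psi(b\varrho)$ on $J_\lambda$. Conclude as before.
\end{proof}

\section{Selection of a core and recovery of clusters}

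We now find $k$ points of $S$ that account for the width $a_k$, up to an error
much smaller than $\Delta(S)$. The error must be relative, since $\Delta(S)$ can
be arbitrarily small.

\begin{proposition}[Core]\label{prop:core}
Fix $L\ge1$. There are $\Lambda\ge1$ and $\eta\in(0,1/2]$, depending only on $L$,
with the following property. For large $k$, every $S\in\cA_k$ with $\cE(S)\le L$
contains a set $T$ of $k$ points, at mutual distances greater than $\eta$, with
\[
 H(T)\le\Lambda,\qquad \cE(T)\ge-o(1)\,\cE(S).
\]
\end{proposition}

\begin{proof}
Choose $\Lambda$ and $\eta$ so that
$\Lambda^{-1}+2\eta^2\le\min\{1,(2C_0L)^{-1}\}$. Call a $k$-point set
$T\subset S$ \emph{good} if $H(T)\le\Lambda$ and its mutual distances exceed
$\eta$. We first show that every good set satisfies
\begin{equation}\label{eq:good}
 \cE(T)\ge-kb\,\alpha_k\Sigma(T)-o(1)H(T).
\end{equation}
Delete all points that occur in a pair with $|\ip xy|>10^{-3}$. This leaves a set
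$T'$ of $n=k-\ell$ points, where $\ell\le10^6H(T)$. By Lemma~\ref{lem:taylor},
\[
 w(T')\ge a_n-\alpha_n\Sigma(T')-k^{-3/2}H(T).
\]
If $\ell=0$, this is \eqref{eq:good}. Otherwise $H(T)\ge10^{-6}$, and an error
$o(1)$ is enough. The case $\varrho=\pi/4$ of \eqref{eq:pair-int} says that
$kb(a_{k+1}-a_k)\le1+o(1)$. As $\ell$ is bounded, it follows that
$kb(a_k-a_n)\le\ell+o(1)$. We also have
\[
 |\Sigma(T)|\le k\sqrt\Lambda,\quad
 |\Sigma(T)-\Sigma(T')|\le2\ell\sqrt{k\Lambda},\quad
 \alpha_n=O(bk^{-2}),\quad \alpha_n-\alpha_k=O(bk^{-3}).
\]
Hence $\cE(T')\ge-\ell-kb\,\alpha_k\Sigma(T)-o(1)$. By Lemma~\ref{lem:insert},
restoring the deleted points one at a time adds at least $\ell-o(1)$. This proves
\eqref{eq:good}.

Take an isotropic family in $S$. The matrix $(\sqrt{d_id_j}\,\rho_{ij})$ is an
orthogonal projection of rank $k$. There is therefore a random set of exactly $k$
indices that contains any prescribed set of indices with probability equal to
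the corresponding principal minor \cite{Lyons}. Let $T$ be the set of selected
vectors. They are distinct. Index $i$ is selected with probability $d_i$, and a
pair $i\ne j$ with probability $d_id_j(1-\rho_{ij}^2)$. Since
$1-\rho_{ij}^2\le\min\{1,\norm{u_i-u_j}^2\}$,
\[
 \E H(T)=\sum_{i,j}d_id_j\rho_{ij}^2(1-\rho_{ij}^2)\le Q.
\]
Markov's inequality, \eqref{eq:close}, and Proposition~\ref{prop:energy} show
that the event $\mathcal B$ that $T$ is not good satisfies
\[
 \Prob(\mathcal B)\le(\Lambda^{-1}+2\eta^2)Q\le\min\{Q,1/2\}.
\]

Put $Y=\sum_{x\in T}x$ and $\bar Y=\E Y=\sum_id_iu_i$. Then $\norm{\bar Y}^2\le k$
by \eqref{eq:bessel}, and the pair probabilities give
\[
 \E\norm{Y-\bar Y}^2=k-\sum_{i,j}d_id_j\rho_{ij}^3
 =\sum_{i,j}d_id_j\rho_{ij}^2(1-\rho_{ij})\le2Q.
\]
Now $\Sigma(T)=\norm Y^2-k\le2\ip{\bar Y}{Y-\bar Y}+\norm{Y-\bar Y}^2$, and the
linear term has mean zero. Consequently
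\[
 \E[\Sigma(T);\mathcal B^c]\le-2\E[\ip{\bar Y}{Y-\bar Y};\mathcal B]+2Q
 \le2\sqrt{2kQ\,\Prob(\mathcal B)}+2Q\le5\sqrt k\,Q.
\]
As $kb\,\alpha_k=O(b^2/k)$, \eqref{eq:good} yields
$\E[\cE(T);\mathcal B^c]\ge-o(1)Q$. Since $\Prob(\mathcal B^c)\ge1/2$ and
$Q\le C_0\cE(S)$, some good set has the required excess.
\end{proof}

\begin{lemma}[Clusters]\label{lem:clusters}
Let $S$ and $T=\{x_1,\dots,x_k\}$ be as in Proposition~\ref{prop:core}. There are
an integer $0\le p\le\cE(S)+o(1)$, further points $x_{k+1},\dots,x_{k+p}\in S$,
and a partition of $S$ into sets $S_j\ni x_j$, each within distance
$\varepsilon$ of $x_j$.

For any isotropic family in $S$, let $D_j$ be its weight in $S_j$ and $\bar u_j$
its weighted mean there, with $\bar u_j=x_j$ if $D_j=0$. Then
$D_j\norm{\bar u_j}^2\le1$, and there are unit vectors $q_1,\dots,q_{k+p}$ that
form an admissible set and satisfy
\begin{equation}\label{eq:centers}
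 \angle(q_j,\bar u_j)\le C\varepsilon^2(\cE(S)+p).
\end{equation}
If $p=0$, they form an orthonormal basis.
\end{lemma}

\begin{proof}
Starting from $T$, repeatedly add a point of $S$ at distance greater than
$\varepsilon$ from all points already chosen. During the first
$\lceil L\rceil+1$ steps, \eqref{eq:standing} holds for the current set with a
fixed bound. By Lemma~\ref{lem:insert}, $p$ such steps force
$\cE(S)\ge p-o(1)$. So the procedure stops with $p\le\cE(S)+o(1)$. Assign each
point of $S$ to a nearest $x_j$.

The matrix $\Gamma=I_k-\sum_jD_j\bar u_j\bar u_j\tp$ is the weighted sum of the
cluster covariances. Thus $\Gamma\succeq0$, which gives
$D_j\norm{\bar u_j}^2\le1$. Its trace is $\tau=\sum_jD_jv_j$, where
$v_j=1-\norm{\bar u_j}^2\le\varepsilon^2$ is the variance of the $j$th cluster.
A variance is half the mean squared distance between two independent samples,
so \eqref{eq:close}, at distance $2\varepsilon$, gives
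$\sum_jD_j^2v_j\le4\varepsilon^2Q$. Moreover,
\[
 D_j-D_j^2\le(1-D_j)_+\le1-D_j\norm{\bar u_j}^2,\qquad
 \sum_j(1-D_j\norm{\bar u_j}^2)=p+\tau.
\]
Hence $\tau\le4\varepsilon^2Q+\varepsilon^2(p+\tau)$, and so
$\tau\le C\varepsilon^2(\cE(S)+p)=o(1)$.

Let $q_j$ be the normalization of $(I_k-\Gamma)^{-1/2}\bar u_j$. Since
$\norm\Gamma\le\tau$, \eqref{eq:centers} holds. The outer products of the vectors
$\sqrt{D_j}(I_k-\Gamma)^{-1/2}\bar u_j$ sum to $I_k$. This proves admissibility,
and also orthonormality when there are exactly $k$ of them.
\end{proof}

\begin{proofof}{Theorem \ref{thm:count}}
We may assume $L\ge1$. A cap smaller than a hemisphere contains the direction of
every convex combination of its points. Thus both $S_j$ and
$\bar u_j/\norm{\bar u_j}$ are within $\varepsilon$ of $x_j$. By
\eqref{eq:centers},
$d_H(S,\{q_j\})\le2\varepsilon+C\varepsilon^2\le3\varepsilon$.
\end{proofof}

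\section{Proof of sharp stability}

\subsection{The sum of the cluster radii}

When there is no additional direction, the excess controls the sum of all the
cluster radii. We will use this for both stability and divisibility.

\begin{proposition}\label{prop:radii}
Fix $\theta\in(0,1)$, and let $S\in\cA_k$ have $\cE(S)\le\theta$. For large $k$,
Lemma~\ref{lem:clusters} gives exactly $k$ clusters. They are compact, and their
radii $\varrho_j=\varrho(S_j)$ satisfy
\begin{gather}
 \psi\Bigl(b\sum_j\varrho_j\Bigr)\le(1+o(1))\cE(S),\label{eq:radii}\\
 \delta(S)\le\sum_j\varrho_j+C\varepsilon^2\cE(S).\label{eq:distance}
\end{gather}
\end{proposition}

\begin{proof}
Take $L=1$. We have $p\le\theta+o(1)<1$, so $p=0$. The points $x_j$ are
$\eta$-separated, so $S_j$ is the intersection of $S$ with the closed
$\varepsilon$-ball about $x_j$. In particular $\varrho_j\le2\varepsilon$.

Fix $\ell\ge2$. By Lemma~\ref{lem:radius}, for large $k$ there are sets
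$A_j\subset S_j$ with $x_j\in A_j$, $|A_j|\le\ell+1$, and
$\varrho(A_j)\ge(1-1/\ell)\varrho_j$. If $\sum_j\varrho_j\le1$, let $\mathcal J$
consist of all indices. Otherwise choose $\mathcal J$ with
$1/2\le\sum_{j\in\mathcal J}\varrho_j\le1$. In either case
\[
 \sum_{j\in\mathcal J}\psi(b\varrho_j)
 \ge\psi\Bigl(b\sum_{j\in\mathcal J}\varrho_j\Bigr)
 \ge(1-o(1))\psi\Bigl(b\sum_{j=1}^k\varrho_j\Bigr).
\]
Put $U=T\cup\bigcup_{j\in\mathcal J}A_j$. Points of $A_j$ are within $2\varrho_j$
of $x_j$, so every unit vector $e$ satisfies
\[
 \sum_{y\in U}\ip ye^2\le2(\ell+1)
 \Bigl(1+\sqrt\Lambda+4\sum_{j\in\mathcal J}\varrho_j^2\Bigr)\le C.
\]
Also $\dist(x_j,U\setminus A_j)\ge\eta/2$. For each $t$, the events
\[
 \{h_{U\setminus A_j}(g)\le t,\ g_{x_j}\le t<h_{A_j}(g)\},\qquad j\in\mathcal J,
\]
are disjoint subsets of $\{h_T(g)\le t<h_S(g)\}$. The second part of
Lemma~\ref{lem:insert} therefore gives
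\[
 \cE(S)-\cE(T)\ge(1-o(1))(1-1/\ell)\sum_{j\in\mathcal J}\psi(b\varrho_j).
\]
Use Proposition~\ref{prop:core} and let $\ell\to\infty$ to obtain
\eqref{eq:radii}.

For \eqref{eq:distance}, order the clusters so that
$\varrho_1\ge\varrho_2\ge\cdots$, and let $z_j$ be the center of the smallest cap
containing $S_j$. This cap contains the direction of $\bar u_j$, so
\eqref{eq:centers} gives $\angle(q_j,z_j)\le\varrho_j+\kappa$ with
$\kappa=C\varepsilon^2\cE(S)$. Apply to the basis $(q_j)$ a plane rotation that
moves $q_1$ toward $z_1$ through the angle
$\min\{\varrho_1-\varrho_2,\angle(q_1,z_1)\}$. The first vector is now within
angle $\varrho_2+\kappa$ of $z_1$, hence within $\varrho_1+\varrho_2+\kappa$ of
every point of $S_1$. For $j\ge2$, the $j$th vector is within
$2\varrho_j+\kappa+\varrho_1-\varrho_2\le\varrho_1+\varrho_2+\kappa$ of every
point of $S_j$. Chords are shorter than arcs, so
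$\delta(S)\le\varrho_1+\varrho_2+\kappa$.
\end{proof}

\subsection{Sets with one additional direction}

The first lemma bounds the width of our examples. The second locates the jump.

\begin{lemma}[Splitting one direction]\label{lem:split}
Fix $\Lambda$. Let $T_0$ consist of $k-1$ unit vectors whose mutual inner
products have absolute value at most $10^{-3}$. Let $u_+,u_-$ be unit vectors at
angle $2\varrho\in(0,\pi/2]$. Suppose that
\[
 |\Sigma(T_0)|+H(T_0)\le\Lambda\varrho,\qquad
 |\ip x{u_\pm}|\le\beta:=\Lambda\varrho/\sqrt k\quad(x\in T_0).
\]
Then $\cE(T_0\cup\{u_+,u_-\})\le(1+o(1))\psi(b\varrho)$.
\end{lemma}

\begin{proof}
Let $W$ have the law of $\max\{g_{u_+},g_{u_-}\}$, and let $M$ be the maximum of
$k-1$ independent standard normals. Take $g,W,M,Z$ independent. The
Sudakov--Fernique inequality states that the expected maximum of a centered
Gaussian vector is monotone in the variances of its increments. Since
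$\E(g_x-g_{u_\pm})^2\le2+2\beta$, it gives
\[
 w(T_0\cup\{u_+,u_-\})\le\E\max\{h_{T_0}(g),W+\sqrt{2\beta}\,Z\}.
\]
Replacing $h_{T_0}(g)$ by $M$ changes the right side by at most
$\int|F_{T_0}-\Phi^{k-1}|\,dt$, which is $O(\varrho k^{-3/2})$ by
Lemma~\ref{lem:taylor}.

Put $\chi(y)=\E\max\{M,y\}$, so that $\chi''$ is the density of $M$. The variable
$W+\sqrt{2s}\,Z$ is a maximum of two $N(0,1+2s)$ variables, so its density at $y$
is at most $e^{-y^2/(2+4s)}$. For $0<s\le\beta$, the heat equation and
\eqref{eq:lowtail} with $\theta=0.9$ yield
\[
 \frac d{ds}\E\chi(W+\sqrt{2s}\,Z)=\E\chi''(W+\sqrt{2s}\,Z)
 \le\E e^{-M^2/(2+4\beta)}\le k^{-3/4}.
\]
Removing $\sqrt{2\beta}\,Z$ therefore costs $O(\varrho k^{-5/4})$. Both errors
are $o(\psi(b\varrho)/(kb))$. Finally,
$\E\max\{M,W\}-a_k=\int\Phi^{k-1}P_\varrho\,dt$, and \eqref{eq:pair-int} applies.
\end{proof}

\begin{lemma}\label{lem:jump}
Every $S\in\cA_k$ with at most $k+1$ points has
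$\delta(S)\le\delta_*+O(k^{-1/2})$.
\end{lemma}

\begin{proof}
List the points as $u_0,\dots,u_k$, with a repetition if needed, and choose
$d_i\in[0,1]$ with $\sum_id_iu_iu_i\tp=I_k$. Let $d_0$ be the smallest weight.
Since $\sum_i(1-d_i)=1$, we have $d_i\ge\max\{d_0,1-d_0\}\ge1/2$ for $i\ge1$.

If $d_0\ge1/2$, put $B=I_k$ and $w_0=\sqrt{d_0}\,u_0$. Otherwise put
$w_0=u_0/\sqrt2$, and let $B$ fix $u_0^\perp$ and multiply $u_0$ by
$(2(1-d_0))^{-1/2}\in[1/\sqrt2,1]$. In both cases set $w_i=\sqrt{d_i}\,Bu_i$ for
$i\ge1$. Using $\sum_{i\ge1}d_iu_iu_i\tp=I_k-d_0u_0u_0\tp$ and the lower bound on
$d_i$, we find
\begin{equation}\label{eq:parseval}
 \sum_{i=0}^kw_iw_i\tp=I_k,\qquad \ip{w_i}{u_i}\ge\frac1{\sqrt2}\quad(0\le i\le k),
\end{equation}
and
\begin{equation}\label{eq:trace}
 \sum_{i=1}^k\ip{w_i}{u_i}\ge\tr\bigl(B(I_k-d_0u_0u_0\tp)\bigr)\ge k-1.
\end{equation}
Each $u_i$ is a linear combination of $w_i$ and $w_0$ with bounded coefficients.

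The isometry $x\mapsto(\ip x{w_i})_{i=0}^k$ identifies $\R^k$ with a hyperplane
$v^\perp\subset\R^{k+1}$, where $\norm v=1$. Under this identification
$w_i=e_i-v_iv$ and $\ip{e_i}{u_i}=\ip{w_i}{u_i}\le1$. By \eqref{eq:trace}, after
relabeling the indices $1,\dots,k$, we have $\norm{u_j-e_j}=O(k^{-1/2})$ for
$j=1,2$. Since $u_j\perp v$, both $v_1$ and $v_2$ are $O(k^{-1/2})$. Put
$z=(e_1-e_2)/\sqrt2$ and $f=(e_1+e_2)/\sqrt2$. For $i\notin\{1,2\}$ we have
$\ip z{w_i}=-v_i\ip zv$. It follows that
\begin{equation}\label{eq:small}
 \ip zv,\quad \ip fv,\quad \ip z{u_i}\ \ (i\notin\{1,2\})
 \qquad\text{are all }O(k^{-1/2}).
\end{equation}

Let $\mathcal R$ be the reflection that exchanges $z$ and $v$. It maps the
orthonormal basis $\{f\}\cup\{e_i:i\notin\{1,2\}\}$ of $z^\perp$ to an
orthonormal basis of $v^\perp$. For $x\perp z$ and $u\perp v$,
\[
 \ip{\mathcal Rx}u=\ip xu+\frac{\ip xv\ip zu}{1-\ip zv}.
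\]
Match $u_1$ and $u_2$ with $\mathcal Rf$, and every other $u_i$ with
$\mathcal Re_i$. By \eqref{eq:parseval} and \eqref{eq:small}, every matched pair
has inner product at least $1/\sqrt2-O(k^{-1/2})$. Since $\delta_*^2=2-\sqrt2$,
the lemma follows.
\end{proof}

\subsection{The modulus and the optimal constants}

\begin{proofof}{Theorem \ref{thm:main}}
Fix $\theta\in(0,1)$. If $\cE(S)>\theta$, then
$\cE(S)\ge\theta\psi(b\delta(S))$. Otherwise Proposition~\ref{prop:radii} and
$b\varepsilon^2\to0$ give
\[
 \psi(b\delta(S))\le\psi\Bigl(b\sum_j\varrho_j\Bigr)+Cb\varepsilon^2\cE(S)
 \le(1+o(1))\cE(S).
\]
Letting $\theta\uparrow1$ proves \eqref{eq:main}.

For $0<x\le\delta_*$, write $x=2\sin(\varrho/2)$ with $0<\varrho\le\pi/4$, and
consider the admissible set
\begin{equation}\label{eq:example}
 S_\varrho=\Bigl\{e_1,\dots,e_k,\
 \cos2\varrho\,e_1-\sin2\varrho\,\frac{e_2+\dots+e_k}{\sqrt{k-1}}\Bigr\}.
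\end{equation}
Its $k+1$ points have mutual angles at least $2\varrho$. For any basis, two of
them share a nearest basis vector, so $\delta(S_\varrho)\ge x$.
Lemma~\ref{lem:split}, with $T_0=\{e_2,\dots,e_k\}$, gives
$\cE(S_\varrho)\le(1+o(1))\psi(b\varrho)$. We have $\psi(b\varrho)\sim\psi(bx)$
uniformly: $\varrho\sim x$ when $x\le b^{-1/2}$, and otherwise both sides tend to
$1$. This proves \eqref{eq:modulus}.

Finally, fix $\theta\in(0,2)$. If $\cE(S)\le\theta$ and $k$ is large,
Theorem~\ref{thm:count} places $S$ within $o(1)$ of an admissible set with at
most $k+1$ points. Lemma~\ref{lem:jump} then gives $\delta(S)\le\delta_*+o(1)$.
So for fixed $x>\delta_*$ we eventually have $kb\,\omega_k(x)\ge\theta$.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:constants}}
An admissible set satisfies $h_S(e)\ge-k^{-1/2}$ for every unit $e$, since
otherwise $\sum_id_i\ip{u_i}e^2>1$. Applying this both to $S$ and to a basis
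gives $\delta(S)^2\le2+2k^{-1/2}$.

Fix $x>\delta_*$. If $\delta(S)\le x$, then \eqref{eq:main} and concavity give
$\cE(S)\ge(1-o(1))\delta(S)/x$. If $\delta(S)>x$, then
$\cE(S)\ge2-o(1)\ge(\sqrt2-o(1))\delta(S)$. Since $\sqrt2>1/\delta_*$, letting
$x\downarrow\delta_*$ shows that $\inf\cE/\delta\ge1/\delta_*-o(1)$. The set
$S_{\pi/4}$ gives the matching upper bound. The first formula in
\eqref{eq:constants} follows from $1/(\sqrt2\,\delta_*)=\cos(\pi/8)$.

The second follows from \eqref{eq:main} and the sets $S_\varrho$ with
$\varrho\downarrow0$, because the errors are uniform,
$2\sin(\varrho/2)\le\delta(S_\varrho)\le2\varrho$, and $\psi'(0)=\sqrt{2/\pi}$.
The last assertion follows from \eqref{eq:main} for large $k$, and from
\eqref{eq:old} for the finitely many other dimensions.
\end{proofof}

\section{The divisibility gap in high rank}

Factoring the covariance shows that $L_{N,k}$ is the least width of a unit-norm
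tight frame \cite[Section 5.1]{Paatur}. Such a frame is an isotropic family of
$N$ vectors with all weights equal to $k/N$.

\begin{proofof}{Theorem \ref{thm:gap}}
We begin with the lower bound. Let $S$ be the set of directions of a frame. As in
the proof of \eqref{eq:main}, we may assume $\cE(S)\le\theta$ for a fixed
$\theta<1$. There are then $k$ clusters. Suppose that the $j$th contains $m+s_j$
frame vectors, counted with multiplicity, so that $\sum_js_j=r$.
Lemmas~\ref{lem:radius} and~\ref{lem:clusters} give
$D_j\cos^2\varrho_j\le D_j\norm{\bar u_j}^2\le1$. Hence
\begin{equation}\label{eq:forced}
 \tan^2\varrho_j\ge D_j-1=\frac{ks_j-r}N.
\end{equation}
For $1\le s\le r$ we have $ks-r\ge(k-1)s^2/r$. Indeed, the difference is concave
in $s$, vanishes at $s=r$, and is nonnegative at $s=1$ because $r(k-r)\ge k-1$.
Since the $s_j$ are integers, it follows that
\[
 \sum_j\tan\varrho_j\ge\sqrt{\frac{k-1}{rN}}\sum_{j:\,s_j\ge1}\min\{s_j,r\}
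 \ge\sqrt{\frac{r(k-1)}N}.
\]
All radii are at most $2\varepsilon$, so $\sum_j\varrho_j\ge(1-o(1))\sqrt{rk/N}$.
Now \eqref{eq:radii} gives the lower bound in \eqref{eq:gap}.

For the upper bound, index the coordinates of $\R^{k+1}$ by $1,\dots,k-1,+,-$,
and set
\[
 n_1=\dots=n_{k-1}=m,\qquad n_+=\lceil(m+r)/2\rceil,\qquad
 n_-=\lfloor(m+r)/2\rfloor,\qquad d_i=kn_i/N.
\]
Since $1\le r\le m$, we have $m/2\le n_\pm\le m$ and $mk<N\le m(k+1)$. Thus
$1/4\le d_i<1$, and $\sum_i(1-d_i)=1$. Choose a unit vector $v$ with
$v_i^2=1-d_i$, with alternating signs on $1,\dots,k-1$, and with $v_+>0>v_-$. The
vectors
\[
 u_i=(e_i-v_iv)/\sqrt{d_i}
\]
are unit vectors, and $\sum_id_iu_iu_i\tp$ is the identity of $v^\perp$. Taking
$n_i$ copies of $u_i$ therefore gives a tight frame of $N$ unit vectors in
dimension $k$.

For $i\ne j$ we have $\ip{u_i}{u_j}=-v_iv_j/\sqrt{d_id_j}$. Within
$T_0=\{u_1,\dots,u_{k-1}\}$ these inner products are $\pm r/(mk)$, and the choice
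of signs gives
\[
 |\Sigma(T_0)|\le r/m,\qquad H(T_0)\le(r/m)^2,\qquad
 |\ip{u_i}{u_\pm}|\le2\sqrt{r/(mk)}\quad(1\le i<k).
\]
The angle $2\varrho$ between $u_+$ and $u_-$ is acute, with
\[
 \sin^22\varrho=\frac{d_++d_--1}{d_+d_-}=\frac{r(k-1)}{Nd_+d_-}.
\]
So $\varrho$ is comparable to $\sqrt{r/m}\le1$, and Lemma~\ref{lem:split} applies
with an absolute $\Lambda$. It remains to see that
$\psi(b\varrho)\sim\psi(b\sqrt{rk/N})$. If $r/m\le1/b$, then $d_\pm\to1/2$ and
$\varrho\sim\sqrt{rk/N}$. Otherwise both sides tend to $1$. This proves
\eqref{eq:gap}, and the final assertion follows from $\psi'(0)=\sqrt{2/\pi}$.
\end{proofof}

\begin{remark}
It is left open in \cite[Section 8]{Paatur} whether optimal cluster sizes are
always $m$ or $m+1$. They are not. Let $2\le r\le k-2$, $k\to\infty$, and
$N/(rk\log k)\to\infty$. If every $s_j$ were $0$ or $1$, then \eqref{eq:forced}
would give $\sum_j\tan\varrho_j\ge r\sqrt{(k-r)/N}\ge\sqrt{2r(k-2)/N}$. By
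\eqref{eq:radii}, the excess would be at least $\sqrt2-o(1)$ times the minimum.
\end{remark}

\section{Further questions}

The sharp statements above are asymptotic in $k$. They do not give the best
constants in a prescribed dimension, and they do not show that
$\sqrt N\,(L_{N,k}-a_k)$ converges along a residue class when $k\ge3$ is fixed.

Beyond $\delta_*$ we have proved only a lower bound for $\omega_k$.
Theorem~\ref{thm:count} suggests further jumps, located at the largest distances
that admissible sets of $k+p$ points can reach in high dimension.
Lemma~\ref{lem:jump} and \eqref{eq:example} determine this distance for $p=1$.

Finally, when $r>m$ a tight frame needs at least $k+2$ distinct directions,
because no direction can occur more than $m$ times. We have not determined the
gap in that range.

\end{document}
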